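# Under Sequential Exogeneity, a Point-Identified Average Structural Function Can Require Doubly Exponential Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botosaru, Loh, and Muris (2026) characterize the identified set in binary choice panels with fixed effects, finitely supported covariates, and sequentially exogenous errors of unspecified distribution. Their test detects discrepancies of order $n^{-1/2}$ between the model and the data. We show that this precision need not carry over to the average structural function (ASF), for their procedure or any other. For every $m$, we construct a three-period design with $3m+1$ covariate paths and a distribution at which the ASF is point identified, yet no uniformly valid confidence set shrinks faster than $n^{-1/2^{m+1}}$. Conversely, their confidence set for the ASF converges at a polynomial rate at every distribution in the model. For each fixed $T\ge3$, the best attainable exponent in the worst design with $K$ paths is $2^{-\Theta(K)}$. With a binary covariate, a known linear trend, and a coefficient in $(0,1)$, the best exponent for a single-period ASF can be $2^{-2^{\Theta(T)}}$. Our least favorable distributions have zero-probability cells.

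**Keywords:** sequential exogeneity; feedback; average structural function; uniform inference; lower bounds.

**JEL:** C12, C14, C23, C25.

## 1 Introduction

### 1.1 Motivation and approach

Botosaru, Loh, and Muris (2026), henceforth BLM, describe identified sets as the zeros of an *adversarial discrepancy function* (ADF). The ADF is the total variation distance from the observed distribution to those the model generates at a parameter value. A leading application is the binary choice panel with feedback and unspecified error distributions, where they obtain the sharp set for the coefficient and the ASF. Their bootstrap test is uniformly valid, and it has power against parameter values whose ADF is a large multiple of $n^{-1/2}$.

A researcher wants precision in units of the ASF. One might expect the parametric rate in those units too. The observables take finitely many values, the ASF is bounded and linear in the latent distribution, and the model is compact and convex at each coefficient value. Under conditional stationarity, which excludes feedback, the expectation is correct. This paper determines how badly it can fail under sequential exogeneity.

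Two periods show the mechanism. Let $X_1=0$ and $X_2=Y_1$, and let $q$ and $g$ be a unit's choice probabilities at covariate values $0$ and $1$. The data reveal $E[q]$, $E[q^2]$, and $E[qg]$. If they show that $q$ is a positive constant, the ASF $E[g]$ is identified. But dispersion of order $u$ in $q$ changes $E[q^2]$ by only $u^2$. Through the covariance of $q$ and $g$, it allows $E[g]$ to move by order $u$. A square root is lost.

We show that feedback allows this loss to compound without adding periods. The population is divided into groups. The data show that each group is homogeneous, but only after the contribution of the preceding group has been subtracted. A first-order error in one group then conceals a second-order error in the next, and each group costs another square root.

### 1.2 Contributions

The first contribution is a lower bound in short panels. With three periods and a scalar covariate that follows one of $3m+1$ paths, there is a distribution at which the ASF is point identified and no uniformly valid confidence set shrinks faster than $n^{-1/2^{m+1}}$ (Theorem 1 and Corollary 1). The constants do not depend on $m$. With sixteen paths, a 95% confidence set misses accuracy $1/128$ with probability at least $3/4$ for every $n\le2^{64}$.

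The second contribution is a lower bound for a binary covariate. We use the outcome equation of BLM's numerical study, which has a known linear trend, and restrict the coefficient to $(0,1)$. For $T\ge13$, the exponent for the ASF in period $T-1$ is at most $2^{-m}$ with $m=2^{T-11}-1$ (Theorem 2 and Corollary 1).

The third contribution is a converse. In every design, the distance to the identified set of the ASF is bounded by a multiple of a power of the ADF (Theorem 3). BLM's confidence set therefore converges at a polynomial rate. The worst-case exponent is $2^{-\Theta(K)}$ for $K$ paths and fixed $T\ge3$, and $2^{-2^{\Theta(T)}}$ in the binary design (Corollary 2). Another procedure can improve only the constants inside $\Theta(\cdot)$.

These are worst-case results, proved at specially constructed boundary distributions. They contradict none of BLM's theorems or numerical findings. We do not determine the constants inside $\Theta(\cdot)$ or the worst case with two periods.

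### 1.3 Related literature

**Feedback.** Chamberlain (2022) shows that feedback can destroy point identification, and Bonhomme (2025) surveys later work. Bonhomme, Dano, and Graham (2023) characterize identified sets when the error distribution is known. Browning and Carro (2014) study mixtures of Markov chains such as the two-period example above. Our model is the predetermined time homogeneity model of Chernozhukov, Fernández-Val, Hahn, and Newey (2013) with a linear index. Their simple ASF bounds are estimable at the parametric rate. To our knowledge, no rate has been established for the sharp set. In parametric panels, the difficulty of estimating sharp bounds motivates the outer bounds of Davezies, D'Haultfœuille, and Laage (2021) and Pakel and Weidner (2023).

**Slow rates.** Chernozhukov, Hong, and Tamer (2007) derive rates for set estimators from an assumed polynomial minorant on the criterion. We prove a minorant for the ADF and show how high its degree must be. Rates slower than $n^{-1/2}$ arise from thin support (Khan and Tamer, 2010) and in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). In the latter, the exponent is inversely linear in the number of components. Schulman and Srivastava (2016) construct discrete causal models whose identification formulas are very badly conditioned. The recent preprint *Identification Contacts* (2027) studies bounds that jump as cell probabilities cross. Here no jump is involved: the confidence set is consistent at every fixed distribution, and the issue is its rate.

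**Methods.** Chains of quadratic inequalities are the standard source of exponentially small Hölder exponents in conic optimization (Sturm, 2000), and we borrow that idea. The new step is to force such a chain from observable panel data while heterogeneity and feedback remain unrestricted. The passage to confidence sets is Le Cam's two-point argument, as in Donoho and Liu (1991) and Low (1997). The converse combines a support reduction with the usual derivation of Łojasiewicz inequalities by quantifier elimination.

### 1.4 Notation

For distributions on a finite set, $\|\mu-\mu'\|$ is the total variation distance and $\chi^2(\mu',\mu)\equiv\sum_z(\mu'(z)-\mu(z))^2/\mu(z)$, with $0/0=0$. We use the standard inequalities
$$\|\mu-\mu'\|\le\tfrac12\sqrt{\chi^2(\mu',\mu)},\qquad \|\mu^{\otimes n}-\mu'^{\otimes n}\|\le\sqrt{n\chi^2(\mu',\mu)/2}.$$
The covariate history through period $t$ is $X^t$.

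## 2 Model

For $t=1,\dots,T$, let
$$Y_t=1\{c_t+A-V_t\ge0\},\qquad c_t\equiv d_t+X_t'\beta ,$$
where $A$ is a fixed effect, the $d_t$ are known constants, and $\beta$ lies in a set $B$. The ASF at a given index $\bar c\equiv\bar d+\bar x'\beta$ is $\tau\equiv\Pr(\bar c+A-V_1\ge0)$.

**Assumption 1.** The path $X=X^T$ takes values in a finite set $\mathcal X$, and
$$V_t\mid(A,X^t)\overset d=V_1\mid(A,X_1),\qquad t=2,\dots,T.$$

**Assumption 2.** The sample consists of $n$ independent copies of $Z=(Y,X)\in\mathcal Z\equiv\{0,1\}^T\times\mathcal X$.

This is BLM's Example 3, and both assumptions are maintained throughout. A *design* specifies $T$, $\mathcal X$, $(d_t)$, $B$, and $(\bar d,\bar x)$. A *structure* is a value $\beta\in B$ together with a distribution of $(X,V,A)$ that satisfies Assumption 1.

Call $\omega\equiv(A,X_1)$ the unit's *type*, and let $F_\omega(c)\equiv\Pr(V_1-A\le c\mid\omega)$. Then
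$$\Pr(Y_t=1\mid\omega,X^t)=F_\omega(c_t),\qquad \tau=E[F_\omega(\bar c)].\tag{1}$$
A *response pair* $(F,p)$ consists of a nondecreasing $[0,1]$-valued function $F$ on the finitely many index values, including $\bar c$, and a distribution $p$ on $\mathcal Z$ such that
$$p(Y_t=1,X^t=x^t)=F(d_t+x_t'\beta)\,p(X^t=x^t)\quad\text{for all }t\text{ and }x^t.\tag{2}$$

Let $S_\beta$ be the set of pairs $(\mu,\tau)$ generated by structures with coefficient $\beta$, where $\mu$ is the distribution of $Z$. The following lemma restates results in BLM's Appendices SD and OAB.

**Lemma 1.** *The set $S_\beta$ is compact and equals the convex hull of the points $(p,F(\bar c))$, taken over response pairs.*

*Proof.* See Appendix A. ∎

The identified set is $\Theta_I(\mu)\equiv\{(\beta,\tau):\beta\in B,\ (\mu,\tau)\in S_\beta\}$, and $I(\mu)$ denotes its projection on $\tau$. We say that $\mu$ is *in the model* if these sets are nonempty. By Section 4 of BLM, the ADF is
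$$D_\mu(\beta,\tau)=\inf\{\|\mu-\mu'\|:(\mu',\tau)\in S_\beta\}.$$

## 3 Examples

Both examples use the same tree. Fix $m\ge1$. The nodes are $0,1,\dots,2m$. For $j=1,\dots,m$, node $2j-2$ is *internal* and has children $2j-1$ and $2j$. The odd nodes and node $2m$ are *leaves*. Edge $e\in\{1,\dots,2m\}$ joins node $e$ to its parent $\mathrm{par}(e)$. Give the nodes colors $s(i)\in\{0,1\}$ so that adjacent nodes differ and $s(2m)=1$.

Each unit belongs to an edge, and its first outcome sends it to the endpoint with color $Y_1$. The econometrician sees the endpoint but not the edge.

**Example 1 (Three periods).** The covariate is scalar with values in $\{0,\dots,2m+1\}$. Set $d_t=\bar d=0$, $B=\mathbb R$, and $\bar x=2m$. Let $k(i)\equiv i+3$ if $i$ is internal and $k(i)\equiv i+1$ if $i$ is a leaf.

An *elementary type* is a pair $(e,\rho)$ of an edge and a number $\rho\in[0,1]$. Put $q=\rho$ if $s(e)=0$ and $q=1-\rho$ otherwise. The coefficient is $\beta=1$. Given the type, the variables $V_t-A$ are i.i.d., equal to $-1$ with probability $q$ and to $e+\frac12$ otherwise. The choice probability is therefore $q$ at covariate values $x\le e$ and one at $x>e$. The covariates follow these rules:

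- $X_1=0$.
- $X_2$ is the endpoint $i$ of $e$ with $s(i)=Y_1$. Thus $X_2=\mathrm{par}(e)$ with probability $\rho$.
- $X_3=i$ if $i$ is internal and $Y_2=0$. Otherwise $X_3=k(i)$.

There are $3m+1$ paths. If $T>3$, set $X_t=2m+1$ for $t>3$, so that $Y_t=1$.

Let $a_j\equiv2^{j-1}/(12(2^m-1))$. For each $j$, the baseline population puts mass $9a_j/2$ on each of $(2j-1,\frac13)$ and $(2j,\frac13)$, and mass $3a_j$ on $(2j-1,0)$.

**Example 2 (Binary covariate and linear trend).** Let $T\ge13$, $\mathcal X=\{0,1\}^T$, $d_t=t-1$, $B=(0,1)$, and $m=2^{T-11}-1$. The ASF is evaluated in period $T-1$ at covariate value one. For every $\beta\in B$, the indices of the pairs $(t,x)$ are ordered lexicographically. Write $f(t,x)$ for the choice probability at $(t,x)$.

An elementary type is a pair $(e,h)$ with $h\in[0,1]$. It carries four numbers $z_0,\dots,z_3\in[0,1]$, with $z_3=h$. To define the other three, let $\nu(i)\equiv(i+1)/(2m+1)$ and $\mathrm{par}(0)\equiv-1$. A node $i$ of depth $\ell=\lceil i/2\rceil$ *prescribes*
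$$z_{\ell\bmod3}=\nu(i),\qquad z_{(\ell-1)\bmod3}=\nu(\mathrm{par}(i)).\tag{3}$$
The prescriptions of the two endpoints of $e$ agree where they overlap, and together they define $z_0,z_1,z_2$.

Through period $T-8$, set $f=\frac12$. The last eight periods form four blocks $\{t_b,t_b+1\}$, with $t_b\equiv T-7+2b$ for $b=0,\dots,3$. In block $b$,
$$f(t_b,0)=\frac{4+b}8,\qquad f(t_b,1)=f(t_b+1,0)=\frac{4+b+z_b}8,\qquad f(t_b+1,1)=\frac{5+b}8 .$$
The data are generated as follows:

- $X_1=X_2=0$, $Y_1$ is a fair coin, and $Y_2=1-Y_1$.
- Let $W$ be the endpoint of $e$ with color $Y_1$. Then $X_3,\dots,X_{T-8}$ are the binary digits of $W$.
- Node $W$ *reads* the two blocks whose numbers it prescribes. It also reads block 3 if it is internal.
- In a block that is read, $X_{t_b}=1$ and $X_{t_b+1}=1-Y_{t_b}$. In any other block, $(X_{t_b},X_{t_b+1})=(0,1)$.
- For $t\ge3$, $Y_t$ equals one with probability $f(t,X_t)$ given the past.

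This defines a response pair. Let $w_j\equiv2^{j-2}/(2^m-1)$, and let $h_j$ equal $\frac13$ for even $j$ and $\frac23$ for odd $j$. For $j=1,\dots,m$, the baseline population puts mass $w_j$ on each of $(2j-1,h_j)$ and $(2j,h_j)$.

## 4 Identification

In each example, let $(\mu_0,\tau_0)$ be the observable distribution and the ASF of the baseline population. Identified sets are computed over all structures satisfying Assumption 1. The econometrician is not told the tree or the form of the elementary types.

**Theorem 1 (Three periods).** *In Example 1, for every $m\ge1$ and $T\ge3$, the following hold with $N=2^{m+1}$ and $\eta=1/32$.*

*(a) $\Theta_I(\mu_0)=(0,\infty)\times\{\tau_0\}$.*

*(b) For every $u\in(0,\frac12]$, some structure generates a pair $(\mu_u,\tau_u)$ with*
$$|\tau_u-\tau_0|\ge\eta u,\qquad \chi^2(\mu_u,\mu_0)\le u^N.\tag{4}$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Binary covariate).** *In Example 2, $\Theta_I(\mu_0)=(0,1)\times\{\tau_0\}$. For every $u\in(0,\frac12]$, some structure satisfies (4) with $N=2^m$ and $\eta=1/1536$.*

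*Proof.* See Appendix A. ∎

By (4), a parameter value at distance at least $\eta u$ from the identified set has ADF at most $\frac12u^{N/2}$. Any polynomial minorant of the ADF therefore has degree at least $N/2$. The next result shows that a minorant always exists.

**Theorem 3 (Polynomial minorant).** *There is an absolute constant $C$ such that every design has an integer $R$ with*
$$\log_2R\le C\,4^T\,|\mathcal X|\min\{T!,|\mathcal X|\}$$
*and the following property. For each $\mu$ in the model, there is $L_\mu<\infty$ such that*
$$\mathrm{dist}(\tau,I(\mu))\le L_\mu\,D_\mu(\beta,\tau)^{1/R}\quad\text{for all }\beta\in B,\ \tau\in[0,1].$$

*Proof.* See Appendix A. ∎

### 4.1 Discussion

**Remark 1 (Role of feedback).** Conditional stationarity equates the error distributions given $(A,X)$. Under that restriction, $(\mu,\tau)$ is attainable exactly when there are nondecreasing functions $G_x$ with $0\le G_x\le\mu(X=x)$ such that
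$$\mu(Y_t=1,X=x)=G_x(d_t+x_t'\beta),\qquad \tau=\sum_xG_x(\bar c).$$
The proof is that of Lemma 1. These restrictions are linear, so the attainable set at each $\beta$ is a polytope. Hoffman's (1952) linear error bound then gives the conclusion of Theorem 3 with $R=1$.

**Remark 2 (Stronger exogeneity).** The structures in Theorem 1 have errors that are i.i.d. given $A$, and covariates that depend only on $A$ and past outcomes. The theorem therefore remains true if past outcomes are added to the conditioning set in Assumption 1.

**Remark 3 (Numerical accuracy).** Take $m=5$ and $u=\frac12$ in Theorem 1. An ASF value at least $1/64$ from the identified point has ADF below $2\times10^{-10}$. A computation that treats $10^{-9}$ as zero cannot exclude it, even with the population distribution in hand.

## 5 Inference

Fix $\alpha\in(0,\frac12)$. A sequence of confidence sets $C_n$ for the ASF is *honest* if $\liminf_n\inf\Pr(\tau\in C_n)\ge1-\alpha$, where the infimum runs over all structures. This is the per-point coverage requirement used by BLM. Define the *excess* of $C_n$ at $\mu$ by
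$$\mathrm{exc}(C_n,\mu)\equiv\sup_{\tau\in C_n}\mathrm{dist}(\tau,I(\mu)),$$
with value zero if $C_n$ is empty. The excess does not count the width of the identified set.

**Corollary 1 (Lower bound).** *In Example 1 or 2, take $N$ and $\eta$ from the corresponding theorem and let $r_n\equiv\frac\eta2\,n^{-1/N}$.*

*(a) If $C_n$ has coverage at least $1-\alpha$ under every structure, then*
$$\Pr\nolimits_{\mu_0}\big(\mathrm{exc}(C_n,\mu_0)\ge r_n\big)\ge\tfrac45-\alpha .$$
*For an honest sequence, the same bound holds for the limit inferior.*

*(b) For every $n$ and every estimator of $I(\mu)$, there is a $\mu$ in the model at which the Hausdorff error is at least $r_n/2$ with probability at least $2/5$.*

*Proof.* See Appendix A. ∎

In Example 1, $r_n\ge1/128$ for all $n\le2^{2^{m+1}}$. The sample size needed for a fixed accuracy is thus doubly exponential in the number of covariate paths. Part (a) concerns a single distribution that does not change with $n$.

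Define the *rate exponent* $\kappa$ of a design as the supremum of the numbers $r$ for which some honest sequence has excess $O_p(n^{-r})$ at every $\mu$ in the model.

**Corollary 2 (Worst-case rates).**

*(a) In every design, the projection of BLM's confidence set on $\tau$ has excess $O_p(n^{-1/(2R)})$ at every $\mu$ in the model. Moreover, $\kappa\ge1/(2R)$.*

*(b) For each $T\ge3$, there is $C_T<\infty$ such that, for all $K\ge4$,*
$$2^{-C_TK}\le\inf\kappa\le2^{-K/3},$$
*where the infimum runs over $T$-period designs with $|\mathcal X|\le K$.*

*(c) In Example 2, $2^{T-11}-1\le\log_2(1/\kappa)\le C'\,16^T$ for an absolute constant $C'$.*

*Proof.* See Appendix A. ∎

Under conditional stationarity, Remark 1 and the proof of part (a) give excess $O_p(n^{-1/2})$ in every design.

**Remark 4 (Zero-probability cells).** Fix $n$. The finite-sample bound in Corollary 1(a), with $r_n/2$ in place of $r_n$, holds at every $\mu$ in the model that is close enough to $\mu_0$. Indeed, the total variation bound in its proof is strict, and compactness places $I(\mu)$ near $\tau_0$. This neighborhood contains distributions under which every cell has positive probability. It depends on $n$, and we claim no lower bound for classes whose cell probabilities are bounded away from zero.

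## Appendix A: Proofs

### Proof of Lemma 1

The response pairs form a closed and bounded set, so the stated convex hull is compact. By (1), $F_\omega$ and the distribution of $Z$ given $\omega$ form a response pair for almost every $\omega$. Averaging over $\omega$ places $(\mu,\tau)$ in the hull.

Conversely, take a finite mixture of response pairs and let $A$ label its components. For each component, choose a distribution on $\mathbb R$ whose distribution function agrees with $F$ at the index values. Draw $(Y,X)$ from $p$. Then draw $V_t-A$ from the chosen distribution, conditioned on $(-\infty,c_t]$ if $Y_t=1$ and on $(c_t,\infty)$ otherwise. By (2), $V_t-A$ has the chosen distribution given $(A,X^t)$. Hence Assumption 1 holds, and the structure generates the mixture. ∎

### Proof of Theorem 1

**Preliminaries.** Periods after the third play no role. Let $J_i\equiv\{i,\dots,k(i)-1\}$. Each $e\in\{1,\dots,2m\}$ lies in $J_e$, in $J_{\mathrm{par}(e)}$, and in no other $J_i$. The number $0$ lies only in $J_0$. Hence, for distinct nodes,
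$$i<k(i')\ \text{ and }\ i'<k(i)\quad\Longleftrightarrow\quad i\text{ and }i'\text{ are adjacent}.\tag{5}$$

For an elementary type $(e,\rho)$, let $\pi_i\equiv\Pr(X_2=i)$. It equals $\rho$ at $\mathrm{par}(e)$, $1-\rho$ at $e$, and zero elsewhere. At an endpoint $i$, the cells with $X_2=i$ have probabilities
$$\begin{aligned}&\pi_iq,\quad\pi_i(1-q)&&\text{if }i\text{ is a leaf},\\&\pi_iq,\quad\pi_i(1-q)q,\quad\pi_i(1-q)^2&&\text{if }i\text{ is internal}.\end{aligned}$$
Here $q=\pi_i$ if $s(i)=1$ and $q=1-\pi_i$ otherwise. The two lists are bases for the spans of $\{\pi_i,\pi_i^2\}$ and $\{\pi_i,\pi_i^2,\pi_i^3\}$. For a mixture $\Lambda$ of elementary types, the observable distribution therefore determines, and is determined by, the moments
$$M_r(i)\equiv\int\pi_i^r\,d\Lambda ,$$
with $r=1,2$ at leaves and $r=1,2,3$ at internal nodes. Note also that $a_{j-1}=a_j/2$, $a_1\le1/12$, and $a_m>1/24$.

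**Step one: the sign of $\beta$.** Take any structure that generates $\mu_0$. Write $f(x)\equiv F_\omega(\beta x)$ and $q\equiv f(0)$. Statements about $\omega$ hold almost surely.

Under $\mu_0$, $Y_3=1$ whenever $X_3=k(X_2)$. By (1),
$$\Pr(X_2=i,X_3=k(i)\mid\omega)>0\quad\Longrightarrow\quad f(k(i))=1.\tag{6}$$
If $\beta\le0$, then $f$ is nonincreasing, and (6) forces $q=1$ for such types. Then $Y_1=1$ whenever $X_3=k(X_2)$, which is false under $\mu_0$. Hence $\beta>0$ and $f$ is nondecreasing.

**Step two: reduction to elementary types.** We have $f(X_2)\ge q$, while
$$E[f(X_2)]=\Pr(Y_2=1)=\Pr(Y_1=1)=E[q].$$
Hence $f(i)=q$ at each node $i$ that $\omega$ *reaches*, meaning that $\Pr(X_2=i\mid\omega)>0$.

Suppose $0<q<1$. At each reached node, $Y_2=1$ has positive probability, so (6) gives $f(k(i))=1$. For any two reached nodes, $f(i)<f(k(i'))$, and thus $i<k(i')$. By (5), the reached nodes are pairwise adjacent. Since $Y_1=s(X_2)$, they include both colors. A tree has no triangles, so they are the two endpoints of one edge $e$.

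Given $\omega$ and $X_2$, the outcome $Y_2$ equals one with probability $q$. When $X_3=X_2$, the history $X^3$ determines $(Y_1,Y_2)$, and $Y_3=1$ has conditional probability $q$. Otherwise $Y_3=1$. The distribution of $Z$ given $\omega$ is therefore that of an elementary type $(e,\rho)$ with $0<\rho<1$. One endpoint of $e$ has $k(i)=e+1$, so $f(2m)=1$ if $e<2m$. If $e=2m$, then $f(2m)=q=1-\rho$.

Suppose instead that $q\in\{0,1\}$. Given $X_2=i$, the outcomes are deterministic and equal those of an elementary type with $\pi_i=1$. If $q=1$, then $f(2m)=1$. If $q=0$ and $\omega$ reaches a leaf $i$, then $s(i)=0$. In that case $i\ne2m$ and $k(i)\le2m$, so (6) again gives $f(2m)=1$.

Let $\Lambda'$ be the measure on $(e,\rho)$ induced by the types with $0<q<1$, and let $b_i\equiv\Pr(q\in\{0,1\},X_2=i)$. We have shown that the baseline moments satisfy
$$M_r(i)=\int\pi_i^r\,d\Lambda'+b_i .$$

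**Step three: proof of (a).** We show by induction on $j$ that $b_{2j-2}=0$ and that, on each of the edges $2j-1$ and $2j$, $\Lambda'$ is a point mass $9a_j/2$ at $\rho=\frac13$.

At node $2j-2$, subtract the contribution of edge $2j-2$. This edge is absent if $j=1$. Otherwise its contribution equals the baseline one by the induction hypothesis. What remains is
$$\int_{e\in\{2j-1,2j\}}\rho^r\,d\Lambda'+b_{2j-2}=9a_j3^{-r},\qquad r=1,2,3.$$
Consequently
$$\int_{e\in\{2j-1,2j\}}\rho\left(\rho-\tfrac13\right)^2d\Lambda'+\tfrac49\,b_{2j-2}=0 .$$
Thus $b_{2j-2}=0$, $\rho=\frac13$ on both edges, and their total mass is $9a_j$. At leaf $2j-1$, the difference $M_1-M_2$ equals $a_j$. It also equals $\frac29$ times the mass of edge $2j-1$. Each edge therefore has mass $9a_j/2$, which completes the induction.

It follows that types with $q=0$ reach only leaves. By step two,
$$\tau=1-\int_{e=2m}\rho\,d\Lambda'=1-\tfrac32a_m=\tau_0 .$$
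Every $\beta>0$ is attained by rescaling $(A,V)$. This proves (a).

**Step four: the chain.** For $x\in[0,\frac12]$ and $y\in[0,x^2]$, define
$$G(x,y)\equiv\frac1{2-x}+\frac1{2+x-y/2}+\frac1{2(1+y)} .$$
Then $G(x,0)\ge\frac32$, and
$$G(x,x^2)-\frac32=\frac{x^2}2\left[\frac{3-x}{4-2x^2+x^3/2}-\frac1{1+x^2}\right]\le0 .$$
The inequality holds because the first fraction in brackets is at most $(3-x)/(4-x)\le\frac34$ and the second is at least $\frac45$.

Set $\xi_m\equiv u$. For $j=m,\dots,2$, the intermediate value theorem gives $\xi_{j-1}\in[0,\xi_j^2]$ with $G(\xi_j,\xi_{j-1})=\frac32$. Set $\xi_0\equiv0$. Then $\xi_1\le u^{2^{m-1}}$.

For each $j$, let
$$\rho_{2j}\equiv\frac{1+\xi_j}3,\qquad\rho_{2j-1}\equiv\frac{1-\xi_j+\xi_{j-1}/2}3 .$$
These numbers lie in $[\frac16,\frac12]$. Put mass $a_j/(\rho_e(1-\rho_e))$ on $(e,\rho_e)$ for $e\in\{2j-1,2j\}$. At an endpoint $i$, this mass contributes
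$$\frac{a_j}{1-\pi_i}\ \text{ to }M_1,\qquad a_j\ \text{ to }M_1-M_2,\qquad a_j\pi_i\ \text{ to }M_2-M_3 .$$
Hence $M_1-M_2$ equals its baseline value at every node. At node $2j-2$ with $j\ge2$,
$$M_2-M_3=a_j\rho_{2j}+a_j\rho_{2j-1}+\tfrac{a_j}2(1-\rho_{2j-2})=a_j,\qquad M_1=3a_jG(\xi_j,\xi_{j-1})=\tfrac92a_j .$$
These are the baseline values. At node $0$, $M_2-M_3$ is unchanged, and $M_1$ rises by
$$\delta\equiv\frac{3a_1\xi_1^2}{4-\xi_1^2}\le a_1\xi_1^2 .$$

It remains to match $M_1$ at the leaves. Put mass $6a_j-a_j/\rho_{2j-1}$ on $(2j-1,0)$ and mass $3a_mu/(1+u)-\delta$ on $(2m,0)$. These masses are nonnegative and do not affect $M_1-M_2$. They restore the baseline $M_1$ at every odd leaf and leave it lower by $\delta$ at leaf $2m$. The total mass is $\sum_iM_1(i)=1$, so we have defined a structure.

**Step five: proof of (b).** All moments at node $0$ have risen by $\delta$, both moments at node $2m$ have fallen by $\delta$, and the rest are unchanged. Thus $\mu_u$ differs from $\mu_0$ in two cells:

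- The cell with $X_2=0$ and $Y_1=Y_2=Y_3$ gains $\delta$. Its baseline probability is at least $a_1/3$.
- The cell with $X_2=2m$ and $Y_1=Y_2=Y_3=1$ loses $\delta$. Its baseline probability is $2a_m$.

Therefore
$$\chi^2(\mu_u,\mu_0)\le\tfrac72a_1\xi_1^4\le u^{2^{m+1}}.$$
Finally, $1-\tau_u=a_m/(1-\rho_{2m})=3a_m/(2-u)$, so $\tau_0-\tau_u\ge\frac34a_mu\ge u/32$. ∎

### Proof of Theorem 2

**Preliminaries.** Two distinct nodes have consistent prescriptions (3) only if they are adjacent. If their depths agree modulo three, they prescribe different values for the same number. Otherwise, label them so that the depth of $i'$ exceeds that of $i$ by one modulo three. They then prescribe $\nu(i)$ and $\nu(\mathrm{par}(i'))$ for the same number, and consistency requires $i=\mathrm{par}(i')$.

Given $W=i$, the observables of an elementary type outside block 3 have a distribution that depends only on $i$, and they are independent of block 3. If $i$ is a leaf, block 3 does not depend on the type either. If $i$ is internal, its three cells have probabilities $v^2$, $v(1-v)$, and $1-v$, where $v=(7+h)/8$. The observable distribution of a mixture is thus determined by the distribution of $W$ and the first two moments of $h$ given $W=i$ at each internal node.

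**Step one: identification.** Take any structure with $\beta\in(0,1)$ that generates $\mu_0$. Write $f(t,x)\equiv F_\omega(t-1+\beta x)$ and $z_b\equiv8f(t_b,1)-4-b$.

Since $Y_1+Y_2=1$, we have $f(1,0)+f(2,0)=1$. Also, $f(1,0)\le f(2,0)$ and both have mean $\frac12$. Hence $f(1,0)=\frac12$, and each color of $W$ has probability $\frac12$ given $\omega$.

Let node $i$ read block $b$, and put $v\equiv f(t_b,1)\le v'\equiv f(t_b+1,0)$. The event $\{W=i\}$ is determined by $X^{t_b}$. The event $\{W=i,Y_{t_b}=1\}$ is almost surely determined by $X^{t_b+1}$. By (1),
$$\begin{aligned}\Pr(W=i,Y_{t_b}=1)&=E[v\,1\{W=i\}],\\ \Pr(W=i,Y_{t_b}=Y_{t_b+1}=1)&=E[vv'\,1\{W=i\}]\ge E[v^2\,1\{W=i\}].\end{aligned}$$
The baseline has $v=v'$ and the same observable probabilities. Writing $E_0$ for expectation under the baseline, we obtain, for every constant $\zeta$,
$$E[(z_b-\zeta)^2\,1\{W=i\}]\le E_0[(z_b-\zeta)^2\,1\{W=i\}].\tag{7}$$

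For $b\le2$, take $\zeta$ to be the value prescribed by $i$. The right side of (7) is zero, so each type obeys the prescriptions of every node it reaches. The reached nodes are therefore pairwise adjacent and include both colors. They are the endpoints of one edge, and each is reached with probability $\frac12$.

It follows that $\Pr(W=i)$ is half the total mass of the edges at $i$. On a tree, these totals determine the edge masses, as one sees by removing leaves successively. The edge masses thus equal their baseline values.

Now apply (7) at node $2j-2$ with $b=3$ and $\zeta=h_j$, for $j=1,\dots,m$ in turn. The right side is the baseline contribution of edge $2j-2$, or zero if $j=1$. By induction, that edge contributes the same amount to the left side. Hence $z_3=h_j$ on edges $2j-1$ and $2j$. This gives $\tau=(7+E[z_3])/8=\tau_0$. Every $\beta\in(0,1)$ is attainable, because all such values order the indices in the same way.

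**Step two: the chain.** For $x\in[0,\frac12]$, define
$$H(x,y)\equiv\tfrac12(1-y)^2+x^2+\left(\tfrac y2-x\right)^2-\tfrac12 .$$
Then $H(x,x^2)=x^2-x^3+\frac34x^4\ge0$ and $H(x,2x^2)=3x^4-2x^3\le0$. Set $\xi_m\equiv\sqrt u/2$. For $j=m,\dots,2$, choose $\xi_{j-1}\in[\xi_j^2,2\xi_j^2]$ with $H(\xi_j,\xi_{j-1})=0$, and set $\xi_0\equiv0$. Then $\xi_{j-1}\le\xi_j$ and $2\xi_1\le u^{2^{m-2}}$.

Let $\sigma_j\equiv h_{j-1}-h_j=\pm\frac13$. Keep the baseline edge masses, and set
$$h=h_j+\sigma_j\xi_j\ \text{ on edge }2j,\qquad h=h_j+\sigma_j\left(\tfrac12\xi_{j-1}-\xi_j\right)\ \text{ on edge }2j-1 .$$
These values lie in $[0,1]$.

At node $2j-2$ with $j\ge2$, the variable $(h-h_j)/\sigma_j$ takes the values $1-\xi_{j-1}$, $\xi_j$, and $\frac12\xi_{j-1}-\xi_j$, with weights proportional to $\frac12$, $1$, and $1$. Its first moment equals the baseline one. So does its second moment, because $H(\xi_j,\xi_{j-1})=0$.

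At node $0$, the conditional mean of $v$ remains $23/24$, and its second moment rises by $\delta\equiv\xi_1^2/576$. Hence
$$\chi^2(\mu_u,\mu_0)\le\delta^2\left(\frac{576}{529}+\frac{576}{23}\right)\le\xi_1^4\le u^{2^m}.$$

Finally,
$$\tau_u-\tau_0=\frac1{16}\sum_{j=2}^mw_j\sigma_j\xi_{j-1}.$$
The terms alternate in sign, and each is at most half the next in absolute value. Since $w_m>\frac14$ and $\xi_{m-1}\ge u/4$, we obtain $|\tau_u-\tau_0|\ge w_m\xi_{m-1}/96\ge u/1536$. ∎

### Proof of Theorem 3

We use the following case of quantifier elimination (Basu, Pollack, and Roy, 2006, Theorem 14.16). Suppose a subset of $\mathbb R^2$ is defined by existentially quantifying $k$ real variables in a Boolean combination of polynomial equalities and inequalities of degree at most two. Then it has a quantifier-free description by finitely many polynomials of degree at most $2^{C_0k}$, where $C_0$ is an absolute constant.

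**Step one: few paths per type.** Fix $\beta$ and $F$. The distributions $p$ that satisfy (2) form a polytope. We claim that, at a vertex, each history $x^t$ with $0\le t<T$ has at most $t+1$ one-period continuations of positive probability.

Suppose there are $r\ge t+2$ continuations, and let $p_1,\dots,p_r$ be the restrictions of $p$ to them. Any combination $\sum_l\epsilon_lp_l$ satisfies (2) at every history other than $x^1,\dots,x^t$. Those $t$ equations and the requirement of zero total mass are $t+1$ homogeneous linear conditions on $\epsilon$. They have a nonzero solution. Adding and subtracting a small multiple of the resulting combination shows that $p$ is not a vertex.

A vertex is therefore supported on at most $P\equiv\min\{T!,|\mathcal X|\}$ paths. Decomposing $p$ into vertices leaves $F(\bar c)$ unchanged. By Lemma 1 and Carathéodory's theorem, every point of $S_\beta$ is a mixture of $|\mathcal Z|+1$ response pairs, each supported on at most $P$ paths.

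**Step two: a degree bound.** Fix $\mu$, and let
$$\mathcal E\equiv\{(\delta,\tau):(\mu',\tau)\in S_\beta\text{ for some }\mu'\text{ with }\|\mu'-\mu\|\le\delta\}.$$
Given its paths, a mixture component is described by one weight, at most $2^TP$ probabilities, and at most $TP+1$ values of $F$. Other values of $F$ are not needed, since a nondecreasing function on a subset of the indices extends to all of them. All constraints on these variables and on $\mu'$ have degree at most two.

Taking a disjunction over the finitely many choices of paths, we obtain an existential description of $\mathcal E$ with $O(4^T|\mathcal X|P)$ variables. Hence $\mathcal E$ has a quantifier-free description by nonzero polynomials of degree at most $R$, with $R$ as in the theorem.

**Step three: the error bound.** Suppose first that $(\mu,\tau)\in S_\beta$ for some $\tau$. Let $g(\delta)\equiv\max\{\tau:(\delta,\tau)\in\mathcal E\}$. Compactness gives $g(\delta)\downarrow g(0)$ as $\delta\downarrow0$.

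Each point $(\delta,g(\delta))$ lies on the boundary of $\mathcal E$, so one of the describing polynomials vanishes there. Write that polynomial as $\delta^lQ(\delta,\tau)$ with $Q(0,\cdot)\not\equiv0$. For $0<\delta\le1$, we have $Q(\delta,g(\delta))=0$, and therefore $|Q(0,g(\delta))|\le L_1\delta$ for a constant $L_1$.

Because $Q(0,\cdot)$ is nonzero and has degree at most $R$, there is $L_2>0$ with $|Q(0,\tau)|\ge L_2|\tau-g(0)|^R$ near $g(0)$. Only finitely many polynomials are involved, so
$$g(\delta)-g(0)\le L\,\delta^{1/R}$$
for some $L$ and all small $\delta$. Enlarging $L$ extends this to all $\delta$, because $\tau\in[0,1]$. The same argument applies to the minimum of $\tau$. The section of $S_\beta$ at $\mu$ is an interval contained in $I(\mu)$, so the claim follows for this $\beta$.

If the section is empty, compactness bounds $D_\mu(\beta,\cdot)$ away from zero, and the claim holds for a large enough constant. Finally, $S_\beta$ depends on $\beta$ only through the weak ordering of the index values. There are finitely many orderings, so one constant $L_\mu$ serves for all $\beta\in B$. ∎

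### Proof of Corollary 1

Take $u=\frac12n^{-1/N}$. Since $N\ge4$, (4) gives $|\tau_u-\tau_0|\ge r_n$ and
$$\|\mu_u^{\otimes n}-\mu_0^{\otimes n}\|\le\sqrt{2^{-N}/2}\le\sqrt{1/32}<\tfrac15 .$$
Hence $\Pr_{\mu_0}(\tau_u\in C_n)\ge\Pr_{\mu_u}(\tau_u\in C_n)-\frac15$. Because $I(\mu_0)=\{\tau_0\}$, this proves (a).

The Hausdorff distance between $I(\mu_u)$ and $I(\mu_0)$ is at least $r_n$. No estimate is at distance less than $r_n/2$ from both. The two error probabilities therefore sum to at least $\frac45$, which proves (b). ∎

### Proof of Corollary 2

Let $\hat\mu$ be the empirical distribution. BLM accept $(\beta,\tau)$ when $\sqrt n\,D_{\hat\mu}(\beta,\tau)\le\hat c(\beta,\tau)+\varepsilon$, for a fixed $\varepsilon>0$. Here $\hat c$ is the $1-\alpha$ quantile of a supremum over test functions $\phi\colon\mathcal Z\to[0,1]$. The quantity maximized is the bootstrap empirical process at $\phi$ plus a centered penalty that is nonpositive (their Section 6).

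That supremum is at most $\sqrt n\,\|\hat\mu^*-\hat\mu\|$, where $\hat\mu^*$ is the bootstrap empirical distribution. The conditional mean of this bound is at most $\frac12\sum_z\sqrt{\hat\mu(z)}\le\frac12\sqrt{|\mathcal Z|}$. Markov's inequality gives $\hat c\le\sqrt{|\mathcal Z|}/(2\alpha)$.

Uniformly over accepted values, therefore,
$$D_\mu(\beta,\tau)\le D_{\hat\mu}(\beta,\tau)+\|\hat\mu-\mu\|=O_p(n^{-1/2}).$$
Theorem 3 gives the rate in (a). The set that uses the constant critical value $\sqrt{|\mathcal Z|}/(2\alpha)$ has the same rate. It is honest by Markov's inequality applied to $\sqrt n\,\|\hat\mu-\mu\|$. Thus $\kappa\ge1/(2R)$.

The bound on $R$ now gives the lower bound in (b) and the upper bound in (c). Corollary 1 gives $\kappa\le1/N$ in both examples. For (b), apply it to Example 1 with $m=\lfloor(K-1)/3\rfloor$, so that $3m+1\le K$ and $m+1\ge K/3$. For (c), apply it to Example 2. ∎

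## References

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry* (2nd ed.). Springer.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., Dano, K., and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

Botosaru, I., Loh, I., and Muris, C. (2026). An adversarial approach to identification, computation, and inference in models with a linear-in-measures representation. arXiv:2609.32076.

Browning, M., and Carro, J. M. (2014). Dynamic binary outcome models with maximal heterogeneity. *Journal of Econometrics*, 178.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics*, 226.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica*, 81.

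Chernozhukov, V., Hong, H., and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75.

Davezies, L., D'Haultfœuille, X., and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

*Identification contacts: Inference on policy effects with discrete outcomes* (2027). arXiv:2612.43979.

Khan, S., and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78.

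Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25.

Pakel, C., and Weidner, M. (2023). Bounds on average effects in discrete choice panel data models. arXiv:2309.09299.

Schulman, L. J., and Srivastava, P. (2016). Stability of causal inference. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10.
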